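# Optimal Boosting Rate of Pure Accuracy and of General Performance Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pure accuracy (Cohen's κ) measures how far a classifier is from random guessing, so it is a natural notion of weak learning for any number of classes. In this paper, we determine how fast such weak learners can be boosted. We first treat an arbitrary guarantee on the confusion matrix of the weak learner. For two classes, we show that the optimal exponent of the training error equals a max–min Chernoff information. For any number of classes, we decide whether boosting is possible and determine the exponent within a factor of two. For pure accuracy at level γ ≤ 1/2 with K classes, the exponent is exactly ln((2−γ)/(2−2γ))/(K−1), and a cascade ensemble attains it. This is linear in γ, whereas the optimal exponent for accuracy is quadratic. The level 1/2 is the sharp threshold above which the cost of boosting stays bounded in K. Finally, for γ ≤ 1/2, the optimal number of training instances is Kd/(γε) up to logarithmic factors, where d is the dimension of the base class and ε is the target error.

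**Index Terms**—Boosting, Chernoff information, multi-class classification, pure accuracy, sample complexity

## 1 Introduction

A classifier that ignores its input still agrees with the true label part of the time. The pure accuracy measure (PA), which coincides with Cohen's κ [2], removes this random consistency from accuracy. Wang et al. [1] argued that PA should guide learning as well as evaluation. They studied its generalization gap, built a selective ensemble on it, and compared that ensemble with boosting in experiments. They left boosting for PA, and the multi-class case, to future work. A basic question lies behind both. If every base classifier is only slightly better than chance in the sense of PA, how many classifiers and how much data does an accurate ensemble need?

For accuracy with two classes, the answer is classical. Weak learning implies strong learning [3]. An advantage γ requires order $\gamma^{-2}\ln(1/\varepsilon)$ rounds, and boost-by-majority and AdaBoost attain this number [4], [5]. The optimal sample size is of order $d/(\gamma^2\varepsilon)$ [6].

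With more classes, accuracy no longer expresses the idea of beating chance. Accuracy slightly above $1/K$ cannot be boosted, and accuracy above $1/2$ is a strong demand. The main existing theories therefore ask the weak learner to handle cost matrices [7], agnostic problems [8], or restricted label sets [9]. Information-based conditions have also been used [10]. Powers [11] proposed to boost with κ and related chance-corrected measures, and supported the proposal by experiments.

Guarantees that distinguish the types of error have been studied as well. Bressan et al. [12] characterized which cost-sensitive and multi-objective guarantees can be boosted; see also [13]. Upper bounds in terms of the Bhattacharyya coefficient appear in [14], [15]. Hatano and Warmuth [16] studied one-sided weak hypotheses, for which covering needs order $1/\gamma$ rounds. To our knowledge, the optimal rate was known neither for a general performance measure nor for PA.

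This paper makes three contributions.

- First, we determine the optimal boosting exponent of every guarantee on the confusion matrix. The result is exact for two classes and holds within a factor of two for any number of classes.
- Second, we find the exact exponent of PA for every K and every γ ≤ 1/2, and we prove a phase transition at γ = 1/2. The optimal algorithm is a cascade, called PACE.
- Third, we show that the generalization bound of PACE is optimal up to logarithmic factors among all learning algorithms.

Section 2 defines PA and the boosting problem. Section 3 treats general measures, Section 4 treats PA, and Section 5 concludes. The proofs follow the references, in the Supplementary Material.

## 2 Pure Accuracy and Its Weak Learning Condition

Let $S$ be a set of $N$ training instances with labels $y(x)\in[K]=\{1,\dots,K\}$, where $K\ge2$. A *weighting* is a probability distribution $D$ on $S$. The confusion matrix of a classifier $h:S\to[K]$ is
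$$C_{ik}=D(y=i,\ h=k).$$
Its row sums $p_i$ form the class distribution, and its column sums are $q_k$.

### 2.1 The Definition of Pure Accuracy

**Definition 1 ([1], [2]).** *With $A=\sum_iC_{ii}$ and $RA=\sum_ip_iq_i$, the pure accuracy is $PA=(A-RA)/(1-RA)$.*

For $0<\gamma<1$, we read $PA\ge\gamma$ as $A-RA\ge\gamma(1-RA)$, which also covers the case $RA=1$. Put $u_k=\gamma+(1-\gamma)p_k$. Then
$$PA\ge\gamma\iff\sum_xD(x)\Big(\mathbb I[h(x)=y(x)]-u_{h(x)}\Big)\ge0. \tag{1}$$
We call the term in parentheses the *gain* of $x$. Correcting a mistake never lowers the gain.

### 2.2 A Framework of Boosting Under a Performance Guarantee

**Definition 2.** *A guarantee is a set $\mathcal A$ of confusion matrices with two properties. For each $p$, the members with row sums $p$ form a nonempty closed set. Membership is preserved when mass moves from an entry $C_{ik}$ to $C_{ii}$.*

The main examples are the sets $\{\Psi\ge\gamma\}$ for a performance measure $\Psi$ that rewards the correction of mistakes. No convexity is assumed. A guarantee may be void at some class distributions, where it then contains all matrices.

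In round $t=1,\dots,T$, the booster chooses a weighting $D_t$. The weak learner, which may adapt to the past, returns any $h_t$ whose confusion matrix under $D_t$ lies in $\mathcal A$. Finally, the booster outputs $F(h_1(x),\dots,h_T(x))$, with any combining rule $F:[K]^T\to[K]$.

**Definition 3.** *Let $\varepsilon_T$ be the minimax training error of this game, with the supremum taken over finite training sets in which every class occurs. Let $E^-$ and $E^+$ be the lower and upper limits of $-T^{-1}\ln\varepsilon_T$. When they agree, their value $E$ is the boosting exponent.*

Thus, error $\varepsilon$ costs $(1+o(1))\ln(1/\varepsilon)/E$ base classifiers when $0<E<\infty$. Since $1-PA\le(1-A)/(1-\max_ip_i)$, a small error also gives the ensemble a PA close to one.

## 3 The Boosting Ability of a General Performance Measure

For distributions $U,V$ on $[K]$ and $0<s<1$, put
$$\phi_s(U,V)=-\ln\sum_kU(k)^sV(k)^{1-s}.$$
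We write $\phi=\phi_{1/2}$, and $BC=e^{-\phi}$ is the Bhattacharyya coefficient. Since $\phi_s$ is nonnegative and concave in $s$, we have $\phi_s\le2\phi$.

### 3.1 An Existing Rate of Accuracy

For two classes and the guarantee $A\ge(1+\gamma)/2$, the optimal exponent is $-\frac12\ln(1-\gamma^2)$ [4]. The lower bound comes from a weak learner that flips each label independently with a fixed probability. For a general measure, the admissible errors depend on the class distribution, which the booster can change in every round. The weak learner can also choose among different types of error. The next result accounts for both choices.

### 3.2 The Exact Rate for Two Classes

Let $\mathcal W(p)$ be the set of pairs $W=(W_1,W_2)$ of distributions on $\{1,2\}$ for which the matrix $(p_iW_i(k))$ lies in $\mathcal A$.

**Theorem 1.** *For $K=2$ and every guarantee, the boosting exponent exists and equals*
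$$E=\sup_p\ \sup_{0<s<1}\ \min_{W\in\mathcal W(p)}\phi_s(W_1,W_2). \tag{2}$$
*Moreover, $\varepsilon_T\le e^{-TE}$ for every $T\ge1$.*

The upper bound comes from Algorithm 1. It combines confidence-rated updates [14] and an asymmetric exponential loss [17] with a fixed class distribution. Theorem 1 shows that no other reweighting scheme or combining rule has a better exponent than this weighted vote.

**Algorithm 1. Boosting at a fixed class distribution**

INPUT: $p$, $s$, and a small $\tau>0$.

PROCEDURE: Set $f=0$ and repeat $T$ times.

1. Spread weight $p_1$ over class 1 in proportion to $e^{-(1-s)f}$. Spread weight $p_2$ over class 2 in proportion to $e^{sf}$.
2. Obtain $h$, and let $W_i$ be the weighted distribution of $h$ on class $i$.
3. Add $\ln\dfrac{W_1(h(x))+\tau}{W_2(h(x))+\tau}$ to $f(x)$.

OUTPUT: Class 1 if $f(x)>0$, and class 2 otherwise.

**Corollary 1.** *For two classes and $0<\gamma<1$, the exponents are those of Table 1. The second and third guarantees are taken to be void on single-class weightings.*

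TABLE 1. Optimal Boosting Exponents for Two Classes

| Guarantee | Exponent | As $\gamma\to0$ |
|---|---|---|
| Accuracy $\ge(1+\gamma)/2$ [4] | $-\frac12\ln(1-\gamma^2)$ | $\gamma^2/2$ |
| Matthews correlation $\ge\gamma$ | $-\ln(1-\gamma^2)$ | $\gamma^2$ |
| F-measure $\ge\gamma$ | $\ln\frac{2-\gamma}{2-2\gamma}$ | $\gamma/2$ |
| $PA\ge\gamma$ | $\ln\frac{2-\gamma}{2-2\gamma}$ | $\gamma/2$ |

On balanced weightings, $PA=2A-1$. The quadratic saving of PA must therefore come from imbalanced weightings. The next corollary shows how much imbalance is needed.

**Corollary 2.** *Let $K=2$ and $\gamma\le1/2$. Suppose that $PA\ge\gamma$ is guaranteed only when both classes have weight at least $p_0\in(0,1/2]$. Then $E$ is within universal constant factors of $\gamma^2/(\gamma+p_0)$.*

### 3.3 The Rate for Any Number of Classes

With more classes, one weighting must serve many pairs of classes at once. A *split* is a probability vector $\pi=(\pi_{ij})_{i\ne j}$, where $\pi_{ij}$ is the weight spent on class $i$ in order to separate it from class $j$. A *response* is a family $W=(W_{ij})_{i\ne j}$ of distributions on $[K]$. It is *admissible* if the matrix with rows $\sum_j\pi_{ij}W_{ij}$ lies in $\mathcal A$. The admissible responses form a nonempty compact set $\mathcal W(\pi)$. Define
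$$B=\min_\lambda\ \sup_\pi\ \min_{W\in\mathcal W(\pi)}\ \sum_{i<j}\lambda_{ij}\,\phi(W_{ij},W_{ji}), \tag{3}$$
where $\lambda$ ranges over distributions on the pairs $i<j$, and $0\cdot\infty=0$.

**Theorem 2.** *For every $K$ and every guarantee,*
$$B\le E^-\le E^+\le2B.$$
*If $B=0$, then $\varepsilon_T\ge1/(2K(K-1))$ for all $T$. Moreover, $B>0$ if and only if each pair $i\ne j$ has a split for which no admissible response satisfies $W_{ij}=W_{ji}$.*

Theorem 2 says that a guarantee either cannot be boosted or can be boosted exponentially fast. Both constants are attained for two classes: accuracy has $E=B$, and PA has $E=2B$.

As in [4], the lower bounds on $\varepsilon_T$ use large training sets and unrestricted base classifiers. Base classes of small VC dimension can allow fewer rounds [18]. Section 4.3 gives a lower bound for base classes of bounded dimension.

## 4 Ensemble Learning Based on PA

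In this section, the guarantee is $PA\ge\gamma$ on every weighting. Put
$$\rho=\frac{2-2\gamma}{2-\gamma},\qquad R=\ln\frac1\rho .$$
We have $R\ge\gamma/2$, and $R\le\gamma$ when $\gamma\le1/2$.

### 4.1 PACE: Pure Accuracy Based Cascade Ensemble

Running AdaBoost on each pair of classes, with balanced weights, already gives an exponent of order $\gamma^2/K^2$. A better strategy makes one class dominant on purpose.

**Lemma 1.** *Let class $j$ be nonempty, and let $U$ be a nonempty set of instances from other classes. Put $\xi=\gamma/(4N)$. Spread weight $1-\xi$ uniformly over class $j$ and weight $\xi$ uniformly over $U$. Then any $h$ with $PA\ge\gamma$ outputs $j$ on all of class $j$, and on at most $\rho|U|$ instances of $U$.*

Lemma 1 turns the PA guarantee into a one-sided guarantee. Covering [16] and cascading [19] then apply.

**Algorithm 2. PACE**

INPUT: The training set and a stage length $n$.

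PROCEDURE: For each class $j<K$ that occurs in $S$, build stage $j$ as follows.

1. Set $U=\{x:y(x)>j\}$.
2. Obtain $h$ for the weighting of Lemma 1, add it to the stage, and replace $U$ by $\{x\in U:h(x)=j\}$. Do this $n$ times, stopping whenever $U$ is empty.

OUTPUT: The first $j$ such that all classifiers of stage $j$ output $j$ on $x$. If there is no such stage, output $K$.

### 4.2 The Optimality of PACE

**Theorem 3.** *For all $K$ and $\gamma$, PACE gives*
$$\varepsilon_T\le(K-1)\rho^{\lfloor T/(K-1)\rfloor}. \tag{4}$$
*If $\gamma\le1/2$ or $K=2$, then $\varepsilon_T\ge\frac14e^{-2RT/K}$ for every $T$, and*
$$E=\frac1{K-1}\ln\frac{2-\gamma}{2-2\gamma}. \tag{5}$$

Thus, every positive level of PA can be boosted with any number of classes. In the stated range, the exponent of PACE cannot be improved even by a constant factor. In particular, no booster gains from trying to learn several classes at once. The next lemma is the reason.

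**Lemma 2.** *Let $\gamma\le1/2$ or $K=2$. For every split, there are a class $c$, numbers $e_0,e_1\in[0,1]$, and an admissible response with the following properties.*

1. *Each $W_{ij}$ is supported on $\{i,j\}$, and $W_{ij}=W_{ji}$ when $c\notin\{i,j\}$.*
2. *For all $j\ne c$, we have $W_{cj}(j)=e_1$ and $W_{jc}(c)=e_0$.*
3. *$\big(\sqrt{e_0(1-e_1)}+\sqrt{e_1(1-e_0)}\big)^2\ge\rho$.*

In words, the weak learner can always meet its guarantee by revealing a little about one class and nothing about the other pairs. For large $K$, this is no longer possible above the level $1/2$.

**Theorem 4.** *Let $1/2<\gamma<1$ and $R_{\mathrm{M1}}=-\frac12\ln(4\gamma(1-\gamma))$. Then*
$$\max\Big\{R_{\mathrm{M1}},\ \frac R{K-1}\Big\}\le E^-\le E^+\le2R_{\mathrm{M1}}+\frac{4\ln2}K .$$
*Both $E^-$ and $E^+$ tend to $R_{\mathrm{M1}}$ as $K\to\infty$.*

Here $R_{\mathrm{M1}}$ is the exponent of AdaBoost.M1 [5]. The cost of boosting is therefore linear in $K$ up to the level $1/2$ and bounded in $K$ above it. The transition takes place in a window of width of order $K^{-1/2}$.

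### 4.3 The Generalization Ability of PACE

Let $\mathcal H$ be a class of functions $\mathcal X\to[K]$. Its graph dimension is the largest VC dimension of the families $\{\{x:h(x)=g(x)\}:h\in\mathcal H\}$ over all $g:\mathcal X\to[K]$. Call a target $y:\mathcal X\to[K]$ *$\gamma$-learnable* if every finitely supported weighting admits an $h\in\mathcal H$ with $PA\ge\gamma$. We make the usual measurability assumptions.

**Theorem 5.** *(a) Let $\mathcal H$ have graph dimension at most $d\ge1$, and let $y$ be $\gamma$-learnable. Run PACE on $N\ge2$ i.i.d. instances, with base classifiers from $\mathcal H$ and $n=\lfloor(\ln N)/R\rfloor+1$. With probability at least $1-\delta$, its error probability is*
$$O\Big(\frac{Kd\ln^2N}{\gamma N}+\frac{\ln(1/\delta)}N\Big).$$

*(b) For all $K\ge2$, $d\ge5$ and $\gamma\le1/2$, there is a class $\mathcal H$ of graph dimension at most $d$ with the following property. Any algorithm that learns all $\gamma$-learnable targets from i.i.d. instances, under all distributions, to error $\varepsilon\le1/8$ with probability $0.99$, needs $\Omega(Kd/(\gamma\varepsilon))$ instances.*

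For two classes, the saving from $\gamma^{-2}$ [6] to $\gamma^{-1}$ therefore holds for the amount of data as well as for the size of the ensemble.

## 5 Conclusion and Future Work

We determined how fast a weak learner can be boosted when its quality is stated through the confusion matrix. For PA at any level up to $1/2$, we obtained the exact exponent for every number of classes, and the sample complexity up to logarithmic factors. The exact multi-class exponent remains open for general guarantees, and for PA when $\gamma>1/2$ and $K\ge3$ is fixed. Our guarantees concern the given labels, as in classical boosting, so a theory that tolerates label noise is a further direction.

## Supplementary Material

### A. Two Tools for Lower Bounds

Write $\operatorname{ov}(P,P')=\sum_z\min\{P(z),P'(z)\}$. By the Cauchy–Schwarz inequality,
$$\operatorname{ov}(P,P')\ge\tfrac12\Big(\sum_z\sqrt{P(z)P'(z)}\Big)^2. \tag{6}$$

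**Lemma 3.** *Suppose that a rule chooses $W^t\in\mathcal W(\pi^t)$ as a function of the splits $\pi^1,\dots,\pi^t$. Put $P_{ij}=W^1_{ij}\otimes\dots\otimes W^T_{ij}$. Then*
$$\varepsilon_T\ge\inf_{\pi^1,\dots,\pi^T}\ \frac1{K(K-1)}\sum_{i<j}\operatorname{ov}(P_{ij},P_{ji}).$$

*Proof.* For each ordered pair $i\ne j$, let the training set contain a group $(i,j)$ of $n$ instances of class $i$. Given $D_t$, let $\pi^t_{ij}$ be the weight of group $(i,j)$, and take $W^t$ from the rule.

Divide each group into cells according to the earlier predictions. Fix a cell of group $(i,j)$ with $m$ instances and weight $w$. Consider the fractional labelings of the cell that give each label $k$ total count $mW^t_{ij}(k)$ and total weight $wW^t_{ij}(k)$. They form a nonempty polytope, defined by nonnegativity and $m+2K$ equations. A vertex has at most $m+2K$ positive coordinates, so it labels at most $2K$ instances fractionally. Let $h_t$ give these instances their true label and follow the vertex elsewhere.

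Each wrong label $k$ receives weight at most $wW^t_{ij}(k)$. By Definition 2, the confusion matrix of $h_t$ lies in $\mathcal A$. Each label $k$ is also given to at least $mW^t_{ij}(k)-2K$ instances. By induction, at least $nP_{ij}(z)-2KT$ instances of group $(i,j)$ have prediction vector $z\in[K]^T$.

For each $z$, any combining rule errs on all such instances of group $(i,j)$ or on all such instances of group $(j,i)$. Sum over $z$ and over the pairs, divide by $K(K-1)n$, and let $n\to\infty$. ∎

The second tool is a form of the classical change-of-measure bound [20]. When $\phi_s(W_1,W_2)$ is finite, put
$$Q=e^{\phi_s}W_1^sW_2^{1-s},\qquad d_i=\mathrm{KL}(Q\|W_i)\ge0 .$$
Taking logarithms and averaging under $Q$ gives
$$s\,d_1+(1-s)\,d_2=\phi_s . \tag{7}$$

**Lemma 4.** *For $t\le T$, let $W^t_1,W^t_2$ be distributions on two points. Suppose $s_t\in[\eta,1-\eta]$ and $\phi_{s_t}(W^t_1,W^t_2)\le M$. Then*
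$$\operatorname{ov}\Big(\bigotimes_tW^t_1,\bigotimes_tW^t_2\Big)\ge\exp\Big(-\max_i\sum_td^t_i-\frac{2(M+2)}\eta\sqrt T\Big).$$

*Proof.* Since $Q^t\le e^M(W^t_i)^\eta$, on the support of $Q^t$ we have
$$|\ln(Q^t/W^t_i)|\le\big(M+\ln(1/Q^t)\big)/\eta .$$
As $x\ln^2x\le4e^{-2}$ on $[0,1]$, this function has $L^2(Q^t)$ norm at most $(M+2)/\eta$.

Draw $z$ from $\bigotimes_tQ^t$, and put $L_i=\sum_t\ln(Q^t(z_t)/W^t_i(z_t))$. Then $L_i$ has mean $\sum_td^t_i$ and standard deviation at most $(M+2)\sqrt T/\eta$. By Jensen's inequality,
$$\operatorname{ov}\ge\mathbb E\,e^{-\max_iL_i}\ge e^{-\mathbb E\max_iL_i}.$$
Finally, $\mathbb E\max_iL_i\le\max_i\mathbb EL_i+\sum_i\mathbb E|L_i-\mathbb EL_i|$. ∎

### B. Proof of Theorem 1

Let $E_0$ denote the right side of (2).

*The booster.* Consider the sums $\sum_{y=1}e^{-(1-s)f}$ and $\sum_{y=2}e^{sf}$ in Algorithm 1. Their total starts at $N$ and bounds the number of mistakes. One round multiplies each sum by at most
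$$\sum_k(W_1(k)+\tau)^s(W_2(k)+\tau)^{1-s}.$$
As $\tau\to0$, this tends to $e^{-\phi_s(W_1,W_2)}$ uniformly in $W$. Hence $\varepsilon_T\le\exp(-T\min_{\mathcal W(p)}\phi_s)$ for all $p$ and $s$, and so $\varepsilon_T\le e^{-TE_0}$.

*The weak learner.* We may assume $E_0<\infty$. We balance $d_1$ and $d_2$ by Blackwell's strategy [21]. Fix $0<\eta<1/2$, and put $E'=E_0/(1-2\eta)$. Let $v^t\in\mathbb R^2$ have coordinates $\sum_{r\le t}(d^r_i-E')$, and let $v^t_+$ be its positive part.

In round $t$, choose a probability vector $(a,1-a)$ proportional to $v^{t-1}_+$, or any such vector if $v^{t-1}_+=0$. Put $s_t=\eta+(1-2\eta)a$. Answer the booster's class distribution $p^t$ with some $W^t\in\mathcal W(p^t)$ such that $\phi_{s_t}\le E_0$. By (7),
$$a\,d^t_1+(1-a)\,d^t_2\le E',\qquad 0\le d^t_i\le E_0/\eta .$$
Thus the increment $g=v^t-v^{t-1}$ is bounded and satisfies $\langle v^{t-1}_+,g\rangle\le0$. It follows that
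$$\|v^t_+\|^2\le\|v^{t-1}_++g\|^2\le\|v^{t-1}_+\|^2+\|g\|^2 .$$
Hence $\max_i\sum_td^t_i\le TE'+O(\sqrt T)$, with a constant that depends only on $E_0$ and $\eta$. Lemmas 3 and 4 give $E^+\le E'$. Let $\eta\to0$. ∎

### C. Proof of Theorem 2

Write $B=\min_\lambda B(\lambda)$. Define $B_M(\lambda)$ in the same way, with $\phi$ replaced by $\min\{\phi,M\}$.

If continuous functions increase pointwise on a compact set, their minima increase to the minimum of the limit. Applied on each $\mathcal W(\pi)$, this gives $B_M(\lambda)\uparrow B(\lambda)$. Each $B_M$ is Lipschitz in $\lambda$. A second application therefore shows that the outer minimum in (3) is attained and that $\min_\lambda B_M(\lambda)\uparrow B$.

*The booster.* Fix $b<B$, and choose $M$ with $\min_\lambda B_M(\lambda)>b$. Maintain scores $f_{ij}=-f_{ji}$, initially zero. In round $t$, the exponential weights algorithm supplies a distribution $\lambda^t$ on the pairs. Choose a split $\pi^t$ that witnesses $B_M(\lambda^t)>b$.

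Let $D_{ij}$ be the weighting of class $i$ proportional to $e^{-f_{ij}/2}$, and submit $\sum_{i\ne j}\pi^t_{ij}D_{ij}$. Let $W_{ij}$ be the distribution of the returned $h$ under $D_{ij}$. Then $W\in\mathcal W(\pi^t)$. Add
$$\ln\frac{W_{ij}(h(x))+\tau}{W_{ji}(h(x))+\tau}$$
to $f_{ij}(x)$, and charge the pair $\{i,j\}$ the loss $\ell^t_{ij}=\min\{\phi(W_{ij},W_{ji}),M\}$.

With $n$ experts and losses in $[0,M]$, exponential weights has regret at most $M\sqrt{(T/2)\ln n}$ [22, Theorem 2.2]. Here $n\le K^2$, and the $\lambda^t$-average loss is at least $b$ in every round. Hence every pair satisfies
$$\sum_t\ell^t_{ij}\ge bT-M\sqrt{T\ln K}.$$

Predict the class $i$ with $f_{ij}(x)>0$ for all $j\ne i$, if there is one. The number of mistakes is at most $\sum_{i\ne j}\sum_{y(x)=i}e^{-f_{ij}(x)/2}$. As in Section B, round $t$ multiplies each inner sum by at most $e^{-\ell^t_{ij}}+o(1)$, uniformly as $\tau\to0$. Therefore
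$$\varepsilon_T\le(K-1)\exp\big(-bT+M\sqrt{T\ln K}\big),$$
and $E^-\ge B$.

*The weak learner.* Suppose $B<\infty$, and fix a minimizing $\lambda$. Answer each split with a response for which the sum in (3) is at most $B$. After $T$ rounds, some pair has $\sum_t\phi(W^t_{ij},W^t_{ji})\le TB$. The coefficient $BC$ is multiplicative over products, so Lemma 3 and (6) give
$$\varepsilon_T\ge\frac{e^{-2TB}}{2K(K-1)} .$$

*The criterion.* Let $B_{ij}$ be the value of $B(\lambda)$ when $\lambda$ is concentrated on $\{i,j\}$. Then $B\le B_{ij}$, and $B(\lambda)\ge\lambda_{ij}B_{ij}$ for every $\lambda$. So $B>0$ exactly when all $B_{ij}>0$. By compactness of $\mathcal W(\pi)$, this is the stated condition. ∎

### D. Proof of Lemma 1

Here $u_j=1-(1-\gamma)\xi$, and $u_k\ge\gamma$ for all $k$. An instance of class $j$ gains $(1-\gamma)\xi$ if it is labeled correctly, and at most $-\gamma$ otherwise. An instance of $U$ gains $-u_j$ if it is labeled $j$, and at most $1-\gamma$ otherwise.

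A single mistake on class $j$ would make the total gain at most $2\xi-\gamma(1-\xi)/N<0$, contrary to (1). So there is no such mistake. If a fraction $r$ of $U$ is labeled $j$, then (1), divided by $\xi$, gives
$$(1-\xi)(1-\gamma)+(1-r)(1-\gamma)-ru_j\ge0 .$$
Hence
$$r\le\frac{2-2\gamma-(1-\gamma)\xi}{2-\gamma-(1-\gamma)\xi}\le\rho .\qquad∎$$

### E. Proof of Lemma 2

The split determines $p_i=\sum_j\pi_{ij}$, and hence the numbers $u_i$. For a pair $i\ne j$, put
$$m=p_i+p_j,\qquad\sigma=u_i+u_j-1,\qquad\Delta=u_i-u_j .$$
If $W_{ij}$ is supported on $\{i,j\}$ and has error rate $e=(1-a)/2$, its mean gain is
$$g_{ij}=(1-e)(1-u_i)-e\,u_j=\tfrac12\big(a(1-\Delta)-\sigma\big). \tag{8}$$
By (1), a response is admissible if $\sum\pi_{ij}g_{ij}\ge0$. For $\gamma\le1/2$, we also have
$$\sigma=\gamma m+(2\gamma-1)(1-m)\le\gamma m . \tag{9}$$

*Case 1: all $p_i<1/2$.* Then $K\ge3$, so $\gamma\le1/2$. Put $x=\sqrt{\gamma/(2-\gamma)}$ and $e_0=e_1=(1-x)/2$. Property 3 holds with equality.

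Draw $c$ at random from $p$. For a pair that does not contain $c$, let $W_{ij}=W_{ji}$ output $i$ with probability $(1+\beta)/2$, where $(1-m)\beta=mx\Delta$. This is possible because $|\Delta|\le|p_i-p_j|\le1-m$. The choice is consistent when $i$ and $j$ are exchanged.

The pair contains $c$ with probability $m$. So the expectation of $a$ is $mx+(1-m)\beta=mx(1+\Delta)$. By (8) and (9),
$$\mathbb E\,g_{ij}\ge\tfrac m2\big(x(1-\Delta^2)-\gamma\big).$$
Since $|\Delta|\le(1-\gamma)/2$,
$$(1-\Delta^2)^2\ge1-2\Delta^2\ge1-(1-\gamma)^2=\gamma^2/x^2 .$$
Thus $\mathbb E\,g_{ij}\ge0$ for every ordered pair, and some value of $c$ gives an admissible response.

*Case 2: some $p_c\ge1/2$.* In this case write $p=1-p_c$ and $\theta=\gamma/2+(1-\gamma)p$. Use a fair coin on the pairs that do not contain $c$. For a parameter $r\in[0,1]$, put
$$e_1=\frac{(1-\gamma)p(1-r)}{2\theta},\qquad e_0=\frac{(1-\gamma)(1-p)(1+r)}{2(1-\theta)} .$$
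We have $u_c=1-(1-\gamma)p$, and $u_j\le\gamma+(1-\gamma)p$ for $j\ne c$. So (8) gives
$$g_{cj}\ge(1-\gamma)p-2\theta e_1=(1-\gamma)pr,$$
$$g_{jc}\ge(1-\gamma)(1-p)-2(1-\theta)e_0=-(1-\gamma)(1-p)r .$$
If $K\ge3$, the remaining pairs have $g_{ij}=-\sigma/2\ge-\gamma p/2$ by (9). This is at least $-(1-\gamma)(1-p)r$ provided that
$$(1-p)r\ge p/2 . \tag{10}$$
The pairs $(c,j)$ have total weight $1-p$, and all other ordered pairs have total weight $p$. Hence the total gain is nonnegative whenever $K=2$ or (10) holds. It remains to choose $r$.

*(2a) If $K=2$ or $p\le1/3$,* take $r=1-2p$. For $p\le1/3$, condition (10) holds because $2/9\ge1/6$. With $w=\gamma/2+(1-\gamma)p(1-p)$, we find
$$e_1=\frac{(1-\gamma)p^2}\theta,\quad1-e_1=\frac w\theta,\quad e_0=\frac{(1-\gamma)(1-p)^2}{1-\theta},\quad1-e_0=\frac w{1-\theta}.$$
Since $\theta(1-\theta)=\gamma^2/4+(1-\gamma)w$, the left side of property 3 is
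$$BC^2=\frac{(1-\gamma)w}{\theta(1-\theta)}=1-\frac{\gamma^2}{4\theta(1-\theta)} . \tag{11}$$
As $\gamma/2\le\theta\le1/2$, this is at least $1-\gamma/(2-\gamma)=\rho$.

*(2b) If $K\ge3$ and $1/3<p\le1/2$,* take $r=1/2$, so that (10) holds. Now $e_1$ increases with $p$ and $e_0$ decreases with $p$, and
$$\frac{1-\gamma}{4+2\gamma}\le e_1\le\frac14,\qquad\frac{3(1-\gamma)}4\le e_0\le\frac34 .$$
The function $BC=\sin(\arcsin\sqrt{e_0}+\arcsin\sqrt{e_1})$ increases in both variables while $e_0+e_1\le1$. Substituting the lower bounds, and using $\sqrt{(1+\gamma)(1+3\gamma)}\ge1+5\gamma/3$, we get
$$BC^2\ge\frac{(1-\gamma)\big(3\sqrt{1+\gamma}+\sqrt{1+3\gamma}\big)^2}{8(2+\gamma)}\ge\frac{(1-\gamma)(16+22\gamma)}{8(2+\gamma)} .$$
This is at least $\rho$, because $(16+22\gamma)(2-\gamma)-16(2+\gamma)=\gamma(12-22\gamma)\ge0$. ∎

### F. Proof of Theorem 3

Run PACE with $n=\lfloor T/(K-1)\rfloor$. By Lemma 1, stage $j$ accepts all of class $j$ and at most $\rho^nN$ instances of later classes. An instance is misclassified only if a stage before its own accepts it. This proves (4).

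For the lower bounds, answer every split by Lemma 2. Let $c_t$ be the class chosen in round $t$. A pair containing $c_t$ has $2\phi\le R$ in that round, and every other pair has $\phi=0$.

Let $T_i$ count the rounds with $c_t=i$. By (6),
$$\operatorname{ov}(P_{ij},P_{ji})\ge\tfrac12e^{-R(T_i+T_j)} .$$
The average of $T_i+T_j$ over the pairs is $2T/K$. Jensen's inequality and Lemma 3 give $\varepsilon_T\ge\frac14e^{-2RT/K}$.

To obtain the exact exponent, we keep the two divergences in (7) separate, with $s=1/2$. In round $t$, let $a_t$ and $b_t$ be the divergences of $Q$ from $W_{c_tj}$ and from $W_{jc_t}$, respectively. By property 2, they do not depend on $j$. By (7), $a_t+b_t\le R$. Put
$$\alpha_i=\sum_{t:\,c_t=i}a_t,\qquad\beta_i=\sum_{t:\,c_t=i}b_t .$$
The two total divergences of the pair $\{i,j\}$ are $\alpha_i+\beta_j$ and $\alpha_j+\beta_i$.

Renumber the classes so that $\alpha_i-\beta_i$ is nondecreasing. For the pair $\{i,i+1\}$, the larger total is then $\alpha_{i+1}+\beta_i$, and
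$$\sum_{i=1}^{K-1}(\alpha_{i+1}+\beta_i)\le\sum_{i=1}^K(\alpha_i+\beta_i)\le RT .$$
So some pair has both totals at most $RT/(K-1)$. Lemmas 3 and 4, with $M=R/2$ and $\eta=1/2$, give
$$\varepsilon_T\ge\frac1{K(K-1)}\exp\Big(-\frac{RT}{K-1}-(2R+8)\sqrt T\Big).$$
Together with (4), this proves (5). ∎

### G. Proof of Theorem 4

The condition $PA\ge\gamma$ implies $A\ge\gamma$. When every weighted error is at most $1-\gamma<1/2$, AdaBoost.M1 has training error at most $(2\sqrt{\gamma(1-\gamma)})^T$ [5]. With (4), this gives the bound on $E^-$.

For the other direction, let $W_{ij}$ be supported on $\{i,j\}$ with error rate $(1-u_i)/(1-u_i+u_j)$. Every gain in (8) is then zero, so the response is admissible. Put $\psi(u)=\sqrt{u(1-u)}$. Concavity gives $\psi(u_i)\ge(1-p_i)\psi(\gamma)$. With $m$ and $\Delta$ as in Section E,
$$BC=\frac{\psi(u_i)+\psi(u_j)}{\sqrt{1-\Delta^2}}\ge2\psi(\gamma)\Big(1-\frac m2\Big)\ge2\psi(\gamma)\,2^{-m}.$$
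Thus $\phi\le R_{\mathrm{M1}}+m\ln2$. The average of $m$ over the pairs is $2/K$. Taking $\lambda$ uniform in (3) gives $B\le R_{\mathrm{M1}}+(2\ln2)/K$, and Theorem 2 applies.

For the limit, consider the larger of the two divergences of a pair at $s=1/2$. It is a function of $(p_i,p_j)$ that is bounded by $2R_{\mathrm{M1}}+2\ln2$. It is continuous at $(0,0)$, where it equals $R_{\mathrm{M1}}$ by symmetry. Since $m$ averages $2/K$, Markov's inequality shows that its average over the pairs is at most $R_{\mathrm{M1}}+o(1)$ as $K\to\infty$, uniformly in the split. After $T$ rounds, some pair therefore has both totals at most $T(R_{\mathrm{M1}}+o(1))$. Lemmas 3 and 4 give $E^+\le R_{\mathrm{M1}}+o(1)$. ∎

### H. Proofs of Corollaries 1 and 2

Let class 1 be the positive class, with weight $p$. Put $t=W_1(1)$, $f=W_2(1)$ and $q=pt+(1-p)f$.

*Corollary 1.* The PA row follows from Theorem 3.

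For accuracy, the response $t=1-f=(1+\gamma)/2$ is always admissible and has $\max_s\phi_s=-\frac12\ln(1-\gamma^2)$. At $p=1/2$, every admissible response has $BC^2\le1-(t-f)^2\le1-\gamma^2$.

For the other two rows, note that $\phi_s=-s\ln(1-t)$ when $f=0$. Suppose that every limit of admissible responses as $p\downarrow0$ has $f=0$ and $t\ge t_0$. Letting $p\downarrow0$ and then $s\uparrow1$ in (2) gives $E\ge-\ln(1-t_0)$.

For the F-measure, $2pt/(p+q)\ge\gamma$ implies $q\le2p/\gamma$ and $t\ge\gamma/(2-\gamma)$. So we can take $t_0=\gamma/(2-\gamma)$. The response $(t,f)=(t_0,0)$ is always admissible, which gives the matching bound.

The squared Matthews correlation is $p(1-p)(t-f)^2/(q(1-q))$. When $t>f$, the bounds $1-q\ge(1-p)(1-f)$ and $q\ge pt$ show that it is at most both $pt/q$ and $t/(1-f)$. So we can take $t_0=\gamma^2$. Conversely, for $0<p<1$, choose $\zeta<1/2$ with $\zeta(1-\zeta)=(1-\gamma^2)p(1-p)$. Since $\zeta<p<1-\zeta$, there is a response whose outputs 1 and 2 give class 1 the posterior probabilities $1-\zeta$ and $\zeta$. It has correlation $\gamma$ and $BC^2=1-\gamma^2$. Hence $\phi_s\le2\phi=-\ln(1-\gamma^2)$. ∎

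*Corollary 2.* By symmetry, let $p_0\le p\le1/2$, and put $\theta=\gamma/2+(1-\gamma)p$. With $v_i=\sqrt{W_i}\in\mathbb R^2$, define
$$G=p(1-\theta)v_1v_1^\top-(1-p)\theta\,v_2v_2^\top .$$
Condition (1) is equivalent to $G_{11}\ge\gamma p/2$. Since $\operatorname{tr}G=\gamma p-\gamma/2$, it also gives $G_{22}\le-\gamma(1-p)/2$. Hence
$$-p(1-p)\theta(1-\theta)(1-BC^2)=\det G\le G_{11}G_{22}\le-\gamma^2p(1-p)/4 .$$
So $BC^2\le1-\gamma^2/(4\theta(1-\theta))$, and (11) shows that equality is attained. The booster's best choice in (3) is therefore $p=p_0$. With $\theta_0=\gamma/2+(1-\gamma)p_0$,
$$B=-\tfrac12\ln\Big(1-\frac{\gamma^2}{4\theta_0(1-\theta_0)}\Big).$$
The fraction is at most $1/3$ and has order $\gamma^2/(\gamma+p_0)$. Theorem 2 completes the proof. ∎

### I. Proof of Theorem 5

*(a)* Since $N\rho^n<1$, PACE makes no training mistake. Each stage accepts nothing, everything, or an intersection of at most $n$ sets of the form $\{h=j\}$. By Sauer's lemma, the possible outputs have at most
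$$\Pi=\big(2+(2N+1)^{dn}\big)^{K-1}$$
behaviors on $2N$ points. We apply the double-sample bound [23] to their error sets. With probability at least $1-\delta$, every consistent output has error $O((\ln\Pi+\ln(1/\delta))/N)$. Finally, $n\le1+(2\ln N)/\gamma$.

*(b)* Put $k=\lfloor(d-3)/2\rfloor$. Let the domain consist of $\lfloor K/2\rfloor$ blocks of $\lfloor k/\gamma\rfloor$ points each. Block $b$ uses only the labels $2b-1$ and $2b$. A member of $\mathcal H$ selects one block and is constant there, apart from at most $k$ points that receive the other label of that block. Outside the selected block, it outputs the odd label everywhere or the even label everywhere.

Each point has two possible labels, so the graph dimension is the VC dimension of the parity patterns. A shattered set meets at most three blocks. It has more than one point in at most one block, and at most $2k+1$ points there. Hence the dimension is at most $2k+3\le d$.

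We claim that every target that respects the blocks is $\gamma$-learnable. Given a weighting, select the heaviest block. Let its labels be $i,j$ with $p_i\ge p_j$, and put $m=p_i+p_j$. Output $i$ on this block, except on its $k$ heaviest points of class $j$, or on all its points of class $j$ if there are fewer. These exceptions have weight at least $\gamma p_j$. Since $u_i\ge u_j$, the total gain on the block is at least
$$p_i-mu_i+\gamma p_j=(1-\gamma)p_i(1-m)\ge\tfrac12(1-\gamma)m(1-m).$$
Choose the parity outside this block by a fair coin. Another block, of weight $m'\le m$, then has expected total gain
$$\tfrac12m'\big(1-2\gamma-(1-\gamma)m'\big)\ge-\tfrac12(1-\gamma)mm' .$$
The weights $m'$ sum to $1-m$, so the expected total gain is nonnegative. One of the two parities therefore satisfies (1), which proves the claim.

The $\gamma$-learnable targets thus realize all binary labelings of $V=\lfloor K/2\rfloor\lfloor k/\gamma\rfloor\ge2$ points. Learning such a class to error $\varepsilon\le1/8$ with probability $0.99$ requires at least $(V-1)/(32\varepsilon)$ instances [24]. Since $V=\Omega(Kd/\gamma)$, the result follows. ∎
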